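\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Median Proof of the H-SPLID Robustness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the robustness bound of Miklautz et al., which controls the expected output change of a masked network by its salient dimension and the Hilbert-Schmidt Independence Criterion (HSIC). The proof thresholds each logit at its median and needs no Gaussian integration by parts. The statement requires care. Its printed kernel assumption cannot be satisfied, so the theorem is literally true but vacuous. We prove the bound under a weaker, satisfiable assumption, made up of the two kernel properties from which the original argument starts. The constant is unchanged, and the truncation error that the original absorbs into its remainder is zero once the truncation radius reaches one standard deviation. We also show that the bound is false if its kernel constants are fixed independently of the network.
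\end{abstract}

\section{Introduction}

A classifier that retains little information about its input might be expected to react little when that input is perturbed. Miklautz et al.~\cite{hsplid} formalize this expectation for their method H-SPLID. Their main result, Theorem~3.2, bounds the expected output change under perturbations of size $r$ by a multiple of $r\sqrt{s}\,\HSIC(\vx,\vz_s)$, up to a remainder. Here $\vz_s$ is a salient representation of the input $\vx$ with $s$ active coordinates. Their argument uses four lemmas and a corollary, and passes from covariances to gradients through a truncated form of Stein's lemma.

A one-dimensional example shows why another route is needed. For $h(x)=\sin(nx)/n$ with $n$ large, $|\E h'(x)|$ is close to zero, while $\E|h'(x)|$ is not. Stein's lemma concerns the first quantity, and an adversary exploits the second. Step~4 of the proof in~\cite{hsplid} passes from one to the other, against the direction of Jensen's inequality.

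We instead bound the \emph{probability} that a logit has a nonzero gradient. Up to a null set, the logit differs from its median on this event. Thresholding at the median gives a bounded function of both $\vx$ and $\vz_s$ whose variance is at least that probability, and a Lipschitz estimate finishes the proof. Our contributions are as follows.
\begin{itemize}
\item We prove the robustness bound of~\cite{hsplid} and its volume corollary directly, with no auxiliary lemmas. The core estimate holds for every input density and has no factor $\sqrt{k}$ for the number of classes.
\item We show that the printed hypotheses are inconsistent, and work under weaker ones that every network satisfies with Gaussian kernels and suitable constants. Our proof makes no use of the inconsistency.
\item We show that these constants must depend on the network, and that our truncation term is sharp.
\end{itemize}

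\section{Related Work}

\paragraph{HSIC and Robustness.}
HSIC is due to Gretton et al.~\cite{hsic}. Greenfeld and Shalit~\cite{greenfeld} bound the variance of a residual by viewing it as the covariance of two test functions. Wang et al.~\cite{hbar} apply that device to the output of a network, and use Stein's lemma to address adversarial perturbations. Miklautz et al.~\cite{hsplid} adapt this approach to masks and several classes; theirs is the only earlier argument for the theorem that we know. We borrow the variance device from~\cite{greenfeld,hbar}, and the use of universality to reach continuous test functions from~\cite{hbar,hsplid}. What we add is to apply them to a thresholded logit, whose variance controls the set where the gradient is nonzero.

\paragraph{Dependence Measures and Level Sets.}
Measuring dependence through signs about the median is classical~\cite{blomqvist}. So is the fact that the gradient of a Lipschitz function vanishes almost everywhere on each level set~\cite{evans}, which we reprove. Gretton et al.~\cite{coco} observed that kernel covariances can be arbitrarily small for dependent variables with highly non-smooth densities. Our oscillating counterexample is in the same spirit.

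\section{Methodology}

\subsection{Problem Setup}
Let $\mX=\{x\in\R^d:\|x\|_2\le R\}$. The input $\vx\sim\mathcal N_R(0,\sigma^2I_d)$ has density proportional to $e^{-\|x\|_2^2/(2\sigma^2)}$ on $\mX$. The encoder $f:\R^d\to\R^m$ is $L$-Lipschitz, and the mask $\vM_s$ is a diagonal $0/1$ matrix with $s$ ones. The salient representation and the network are
\[
\vz_s=\vM_sf(\vx),\qquad h=(h_1,\dots,h_k)=\vW\vM_sf,
\]
where $\vW\in\R^{k\times m}$ and $\|\vW\|_\infty\le B$. Let $\mZ\subset\R^m$ be a compact set containing $\vM_sf(\mX)$.

Whether $\|\vW\|_\infty$ means the largest absolute entry or the largest absolute row sum, each row of $\vW\vM_s$ has Euclidean norm at most $B\sqrt s$. Hence each $h_j$ is $\Lambda$-Lipschitz and $h$ is $\sqrt k\Lambda$-Lipschitz, where
\[
\Lambda:=BL\sqrt s .
\]
As in~\cite{hsplid}, $h$ is differentiable almost everywhere. For a measurable map $\delta$ with $\|\delta(x)\|_2\le r$ on $\mX$, we wish to bound
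\[
\Delta(\delta):=\E\|h(\vx+\delta(\vx))-h(\vx)\|_2 .
\]

\subsection{Kernel Hypotheses}
Let $\mF$ and $\mG$ be the reproducing kernel Hilbert spaces (RKHSs) of continuous kernels on $\mX$ and $\mZ$. Their members take values in $\R^d$ and $\R^k$, respectively. Write $\|u\|_{\infty,2}=\sup_x\|u(x)\|_2$. Appendix~\ref{app:prelim} recalls the definition of HSIC.

Assumption~3.1 of~\cite{hsplid} requires that both spaces be universal, and that \emph{all} their members have sup-norm at most $K_\mF$ and $K_\mG$, respectively. A nonzero vector space is never bounded, so these requirements conflict. We therefore let the two constants delimit the test functions.

\begin{assumption}[Universality and Covariance Control]\label{asm}
The spaces $\mF,\mG$ and the constants $K_\mF,K_\mG\in(0,\infty)$ satisfy the following.
\begin{enumerate}
\item $\mF$ is dense in $\mathcal C(\mX,\R^d)$ and $\mG$ is dense in $\mathcal C(\mZ,\R^k)$ for the sup-norm.
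\item $\sum_{j=1}^k\gamma_j\le\HSIC(\vx,\vz_s)$, where
\[
\gamma_j:=\sup\bigl\{\Cov[u_1(\vx),v_j(\vz_s)]:\ u\in\mF,\ v\in\mG,\ \|u\|_{\infty,2}\le K_\mF,\ \|v\|_{\infty,2}\le K_\mG\bigr\}.
\]
\end{enumerate}
\end{assumption}

Item~2 is the property of HSIC that~\cite{hsplid} takes as background in its Appendix~A and uses to open Step~3 of its proof. We keep only the terms that involve the first coordinate of $u$; the omitted terms are nonnegative. We list this property as a hypothesis because the standard covariance inequality concerns RKHS unit balls, and does not extend automatically to sup-norm balls.

Assumption~\ref{asm} is formally weaker than the printed assumption, whose boundedness clause forces $\mF=\{0\}$ and hence $\gamma_j=0$. Unlike the printed assumption, it can be satisfied (Proposition~\ref{prop}(b)).

\subsection{Theoretical Guarantees}
Set
\[
H:=\frac{\HSIC(\vx,\vz_s)}{K_\mF K_\mG},\qquad
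\Gamma:=\frac{RB\sqrt{ks}\,(LR+\|f(0)\|_2)}{\sigma^2}\,H,\qquad
\tau:=\sqrt k\Lambda\,\max\Bigl\{0,\,1-\frac{R^2}{\sigma^2}\Bigr\}.
\]
In this notation, the conclusion of~\cite[Theorem~3.2]{hsplid} is $\Delta(\delta)\le r\Gamma+o(r)$. The remainder there has two parts, as the last line of its proof shows. One is a Taylor remainder. The other is $r$ times a truncation error $\epsilon_R/\sigma^2$, which is discarded because it decays exponentially as $R\to\infty$. We keep the two apart. From here on, $o(r)$ refers only to $r\to0$, with the network and input law fixed, and is uniform in $\delta$.

\begin{theorem}[Robustness Bound]\label{thm}
Under Assumption~\ref{asm}, for all $R,\sigma>0$ and all measurable $\delta$ with $\|\delta(x)\|_2\le r$ on $\mX$,
\begin{equation}\label{eq:core}
\Delta(\delta)\le r\Lambda H+o(r),
\end{equation}
and consequently
\begin{equation}\label{eq:main}
\Delta(\delta)\le\frac{rRB\sqrt{ks}\,(LR+\|f(0)\|_2)}{\sigma^2K_\mF K_\mG}\,\HSIC(\vx,\vz_s)+r\tau+o(r).
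\end{equation}
Here $\tau=0$ whenever $R\ge\sigma$, and $\tau\le BL\sqrt{ks}\,e^{-R^2/\sigma^2}$ in all cases.
\end{theorem}

Appendix~\ref{app:thm} contains the proof. With the remainder understood as in~\cite{hsplid}, inequality~\eqref{eq:main} is the original bound for all values of the parameters. For $R\ge\sigma$ it is the original bound with a strict $o(r)$. The Gaussian form of the input plays no role: \eqref{eq:core} holds for any probability density on $\mX$.

The same argument recovers~\cite[Corollary~3.3]{hsplid}, with $\tau$ in place of its $o(1)$ truncation error.

\begin{corollary}[Volume of the Sensitive Region]\label{cor}
Under Assumption~\ref{asm}, for every $\epsilon>0$,
\[
\Prob\bigl(\|\nabla h(\vx)\|_F>\epsilon\bigr)\le\frac{\Gamma+\tau}{\epsilon}.
\]
\end{corollary}
See Appendix~\ref{app:cor} for the deduction.

\section{Examples and Counterexamples}

The most obvious repair of the printed assumption is to define $K_\mF$ and $K_\mG$ as suprema over the RKHS unit balls and to omit item~2 of Assumption~\ref{asm}. Both constants then depend only on the kernels, and equal $1$ for Gaussian kernels. The next result compares the printed assumption, ours, and this repair.

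\begin{proposition}[Scope of the Bound]\label{prop}\leavevmode
\begin{enumerate}
\item[(a)] No kernels satisfy Assumption~3.1 of~\cite{hsplid} as printed. Its Theorem~3.2 therefore holds vacuously, under either meaning of the remainder.
\item[(b)] With Gaussian kernels, every network satisfies Assumption~\ref{asm} for some $K_\mF,K_\mG>0$.
\item[(c)] For every $R\le\sigma$, there is an example satisfying Assumption~\ref{asm} in which $\Delta(\delta)=r\Gamma+r\tau$ is attained for all $r>0$.
\item[(d)] Let $d=m=k=s=B=L=1$. Fix any $R,\sigma,K_\mF,K_\mG>0$ and any continuous kernels on $\mX$ and $\mZ=[-1,1]$, universal or not. Then $\Delta(\delta)\le r\Gamma+o(r)$ fails for some smooth network.
\item[(e)] Fix Gaussian kernels, a network, $\sigma$, and $K_\mF=K_\mG=1$. Then $\Delta(\delta)\le r\Gamma$ for all $r$ and all $R\ge R_0$, where $R_0$ depends on the network.
\end{enumerate}
\end{proposition}

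The proof is in Appendix~\ref{app:prop}. By~(c), the term $\tau$ cannot be dropped when $R<\sigma$. By~(d), the unit-ball version of the theorem is false at every fixed radius. It survives in the form~(e), but only because $\Gamma$ eventually exceeds the Lipschitz constant of the network.

\section{Limitations \& Conclusion}

\paragraph{Limitations.}
We do not obtain the bound with constants determined by the kernels alone, and Proposition~\ref{prop}(d) shows that this is impossible. Our proof also shows how little the valid bound says. If every logit has a nonzero gradient almost everywhere, then~\eqref{eq:active} below gives $H\ge k$, and Theorem~\ref{thm} is no better than the Lipschitz estimate $\Delta(\delta)\le r\sqrt k\Lambda$. A small HSIC alone thus does not certify small first-order sensitivity. These remarks concern the guarantee in~\cite{hsplid}, not its experimental findings.

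\paragraph{Conclusion.}
The H-SPLID bound follows from two observations. To first order, a logit moves only where its gradient is nonzero. The probability of that region is at most the variance of the logit thresholded at its median.

\appendix

\section{Technical Preliminary}\label{app:prelim}
This material is needed only for Proposition~\ref{prop}.

\paragraph{HSIC.}
For scalar kernels with canonical feature maps $\Phi$ and $\Psi$, the cross-covariance operator is
\[
C=\E\bigl[(\Phi(\vx)-\E\Phi(\vx))\otimes\Psi(\vz_s)\bigr].
\]
Following~\cite{hsplid}, we take HSIC to be the unsquared Hilbert-Schmidt norm $\|C\|_{\mathrm{HS}}$. When $\mF$ and $\mG$ are direct sums of scalar RKHSs, it is the sum of these norms over pairs of summands.

\paragraph{Gaussian Kernels.}
By Gaussian kernels we mean that $\mF$ and $\mG$ are each a direct sum of copies of a scalar Gaussian RKHS. These spaces are universal on compact sets~\cite{steinwart}. For random vectors in Euclidean spaces, their HSIC is zero if and only if the vectors are independent~\cite[Theorem~2]{gretton15}. Since $\vz_s$ is a function of $\vx$, this HSIC is positive unless $\vz_s$ is almost surely constant.

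\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
Let $p_j:=\Prob(\nabla h_j(\vx)\ne0)$.

\medskip\noindent\textbf{Step 1. Only nonzero gradients contribute.}
The continuous function
\[
q_{j,r}(x):=\frac1r\sup_{\|\eta\|_2\le r}|h_j(x+\eta)-h_j(x)|
\]
is at most $\Lambda$, and tends to $0$ as $r\to0$ wherever $h_j$ is differentiable with zero gradient. Bounded convergence on that set gives $\E q_{j,r}(\vx)\le\Lambda p_j+o(1)$. Since $\|\cdot\|_2\le\|\cdot\|_1$, we obtain, uniformly in $\delta$,
\begin{equation}\label{eq:lip}
\Delta(\delta)\le r\sum_{j}\E q_{j,r}(\vx)\le r\Lambda\sum_jp_j+o(r).
\end{equation}

\medskip\noindent\textbf{Step 2. Threshold at the median.}
Fix $j$, put $y=h_j(\vx)$, and let $c$ be a median of $y$. On any line parallel to the $i$-th axis, the points of $\{h_j=c,\ \partial_ih_j\ne0\}$ are isolated, hence countable. By Fubini's theorem this set is null for each $i$. As $\vx$ has a density,
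\[
p_j\le\Prob(y\ne c).
\]
Because $c$ is a median, $|\Prob(y>c)-\Prob(y<c)|\le\Prob(y=c)$. We can therefore choose $a\in[-1,1]$ so that
\[
\xi:=\mathbf 1_{y>c}-\mathbf 1_{y<c}+a\mathbf 1_{y=c}
\]
has mean zero. Then $\Var\xi=\E\xi^2\ge\Prob(y\ne c)\ge p_j$.

\medskip\noindent\textbf{Step 3. Use the threshold as both test functions.}
Let $\varphi_n(t)$ be $a+n(t-c)$ clipped to $[-1,1]$, so that $\varphi_n(y)\to\xi$ pointwise and boundedly. The continuous functions
\[
u(x)=K_\mF\,\varphi_n(h_j(x))\,e_1,\qquad v(z)=K_\mG\,\varphi_n((\vW z)_j)\,e_j
\]
have sup-norms at most $K_\mF$ and $K_\mG$. By universality they are uniform limits of members of $\mF$ and $\mG$ obeying the same bounds: shrink them slightly, then approximate. Covariance is continuous under uniform limits, so
\[
\gamma_j\ge\Cov[u_1(\vx),v_j(\vz_s)]=K_\mF K_\mG\Var\varphi_n(y).
\]
Letting $n\to\infty$ gives $\gamma_j\ge K_\mF K_\mG\,p_j$. Summing over $j$ and using item~2 of Assumption~\ref{asm},
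\begin{equation}\label{eq:active}
\sum_jp_j\le H.
\end{equation}
Together with~\eqref{eq:lip}, this proves~\eqref{eq:core}.

Finally, let $\lambda=\min\{1,R^2/\sigma^2\}$. The definitions give $\lambda\Lambda H\le\Gamma$ and $(1-\lambda)\sqrt k\Lambda=\tau$. Averaging~\eqref{eq:core} and the Lipschitz estimate $\Delta(\delta)\le r\sqrt k\Lambda$ with weights $\lambda$ and $1-\lambda$ proves~\eqref{eq:main}. The bound on $\tau$ follows from $1-t\le e^{-t}$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
By~\eqref{eq:active},
\[
\E\|\nabla h(\vx)\|_F\le\sum_j\E\|\nabla h_j(\vx)\|_2\le\Lambda\sum_jp_j\le\Lambda H.
\]
Also $\|\nabla h\|_F\le\sqrt k\Lambda$ almost everywhere. Averaging with the same weights as above gives $\E\|\nabla h(\vx)\|_F\le\Gamma+\tau$, and Markov's inequality applies.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

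\begin{proof}
\textbf{(a)} A dense subspace $\mF$ of $\mathcal C(\mX,\R^d)$ contains some $u\ne0$. It then contains $nu$ for every $n$, so $\sup_{w\in\mF}\|w\|_{\infty,2}=\infty$.

\medskip\noindent\textbf{(b)} If $\vz_s$ is almost surely constant, then every $\gamma_j$ is zero and any constants work. Otherwise $\HSIC(\vx,\vz_s)>0$. The Cauchy--Schwarz inequality gives $\gamma_j\le K_\mF K_\mG$, so we may take $K_\mF=1$ and $K_\mG=\HSIC(\vx,\vz_s)/k$.

\medskip\noindent\textbf{(c)} Take $d=m=k=s=B=L=1$, $\vW=1$, $f(x)=x$ and $\delta\equiv r$, with the kernels and constants from~(b). Then $H=1$, $\Gamma=R^2/\sigma^2$, $\tau=1-R^2/\sigma^2$ and $\Delta(\delta)=r$.

\medskip\noindent\textbf{(d)} Take $\vW=1$, $f(x)=\sin(nx)/n$ and $\delta\equiv r$. This encoder is $1$-Lipschitz, with $f(0)=0$ and $|\vz_s|\le1/n$. Subtracting $\Psi(0)$ from $\Psi$ leaves $C$ unchanged, and continuous kernels have continuous feature maps. Hence, as $n\to\infty$,
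\[
\HSIC(\vx,\vz_s)\le2\sup_{x\in\mX}\|\Phi(x)\|\cdot\sup_{|z|\le1/n}\|\Psi(z)-\Psi(0)\|\longrightarrow0,
\]
and so $\Gamma\to0$. On the other hand, for each $n$ bounded convergence gives
\[
\lim_{r\to0}\frac{\Delta(\delta)}r=\E|\cos(n\vx)|\ge\E\cos^2(n\vx)=\frac12+\frac12\E\cos(2n\vx).
\]
The right side tends to $1/2$ by the Riemann--Lebesgue lemma. For a sufficiently large fixed $n$, therefore, $\lim_{r\to0}\Delta(\delta)/r>\Gamma+1/4$. This gap does not shrink with $R$, so a truncation error that vanishes as $R\to\infty$, uniformly in $n$, cannot repair the bound.

\medskip\noindent\textbf{(e)} If $\vM_sf$ is constant on $\R^d$, then $\Delta(\delta)=0$. Otherwise, by continuity, $\vz_s$ is not almost surely constant under the untruncated law $\mathcal N(0,\sigma^2I_d)$, and HSIC is positive under that law. The truncated laws converge to it in total variation and the Gaussian feature maps are bounded, so $H$ tends to this positive value as $R\to\infty$. For all large $R$ we then have $R^2H/\sigma^2\ge1$, and thus $\Delta(\delta)\le r\sqrt k\Lambda\le r\Gamma$.
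\end{proof}

\end{document}
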